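# Shared Dampening: Differential Privacy for Many Queries via Local Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local sensitivity lets a private mechanism adapt its noise to the input, one query at a time. Across many queries, the privacy budget is still divided according to how much they could overlap on the worst database. We show that the overlap on the actual database suffices, although it is private. Say that a record has *overlap* $c$ if $c$ queries depend on it within the sub-databases of the input. For any batch of $m$ queries with $q$ possible answers each, our *shared dampening mechanism* satisfies pure $\epsilon$-differential privacy. With probability $1-\beta$, it is correct on every query that is unchanged by deletions of total weight $O(\log m\cdot\log(mq/\beta)/\epsilon)$, where a record of overlap $c$ weighs $1/c$. Numeric answers lie within the range that such deletions can produce. For $q=m$ and $\epsilon\le1$, on databases of unrestricted size, this radius is optimal up to a factor $O(\log\log m)$. The general mechanism takes exponential time. We give two applications: (i) releasing any finite-valued egocentric statistic for all nodes of a graph, with no degree bound; (ii) a polynomial-time mechanism for non-negative GROUP BY sums over joins with a public list of groups, where the error of a group depends only on its own users.

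**Keywords:** Differential Privacy · Local Sensitivity · Composition · Graph Analysis · Join Queries

## 1 Introduction

Differential privacy [1] limits how much one record can affect a published result. The Laplace and exponential mechanisms [1,2] achieve it with noise proportional to the global sensitivity, a worst case over all databases. Nissim et al. [3] showed that the sensitivity near the actual input can be used instead.

Farias et al. [4] brought this idea to non-numeric queries with the local dampening mechanism. They also observed that one local sensitivity for the whole problem is too coarse. A few nodes of a graph may have very sensitive centrality scores while most do not. Their *element local sensitivity* gives each element its own bound.

The gain shrinks when many answers are wanted. To report $k$ nodes, their algorithm spends $\epsilon/k$ on each, even when the nodes lie in unrelated parts of the graph. Parallel composition [5] avoids this division for queries that read disjoint parts of a public partition. In graphs and joins there is no such partition, because the data decide which queries a record affects. One would like each record to divide its budget among the queries it actually affects. Done directly, this is not private.

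**Example 1.** Let $m-1$ queries count the users in $m-1$ disjoint towns. A last query returns zero unless one trigger record is present, in which case it counts all users. Without the trigger, each user affects one query, and Laplace noise of scale $1/\epsilon$ suffices. With it, each user affects two, and an equal split doubles the noise on every town. For large $m$, an observer who knows the counts detects the trigger almost surely.

Using the largest overlap in the database for all queries is also unsatisfactory, since one crowded region then spoils every answer.

In this paper we propose the *shared dampening mechanism*. It dampens all utility functions together, by letting the queries share the cost of deleting a record. It needs no bound on sensitivity or overlap. Each answer is nevertheless as accurate as if all overlaps had been public, up to a factor $O(\log m)$ in the budget.

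Our contributions are the following. All concern pure differential privacy and queries that are given in one batch and have finite ranges.

- We construct a joint dampening function of sensitivity at most $1+\ln m$ (Section 3).
- We prove a composition theorem that applies query by query. Any $m$ randomized algorithms with full support can be merged into one private mechanism. It reproduces *exactly* the output law of each algorithm that stays within its share of the budget at the actual input, whatever the others do (Section 4.1).
- We derive guarantees for labels, numbers and selection in terms of each query's own sensitivity to deletions (Section 4.2).
- We prove that the factor $\log m$ in the guarantee for labels is needed, up to $O(\log\log m)$. We also characterize the ways of weighting records for which it can be replaced by a constant. The hard databases are exponentially large (Section 4.3).
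- We release egocentric statistics for all nodes at once, in exponential time (Section 5).
- We answer non-negative GROUP BY sums over arbitrary joins under user-level privacy, in time polynomial in the size of the join (Section 6).

Related work is discussed in Sections 3.5, 5.3 and 6.3. Theorem 1 is proved in the text, and all other proofs are in the appendix. The paper is theoretical and reports no experiments.

## 2 Differential Privacy

A database $x$ is a finite set of records. Two databases are neighbors if they differ by adding or removing one record.

**Definition 1** (Differential privacy [1]). A mechanism $M$ is $\epsilon$-differentially private ($\epsilon$-DP) if $\Pr[M(x)\in O]\le e^{\epsilon}\Pr[M(y)\in O]$ for all neighbors $x,y$ and all sets $O$ of outputs.

For databases at distance $d$ the factor is $e^{\epsilon d}$. This is called group privacy.

### 2.1 The Non-Numeric Setting

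There are $m$ queries and a public range $\mathcal R$ of size $q$. Query $j$ has a utility function $u_j(x,r)\in\mathbb R$, and the mechanism outputs a vector $a\in\mathcal R^m$. We assume nothing about the utility functions. In particular, their global sensitivity may be infinite.

The element local sensitivity $LS^{u}(x,t,r)$ of [4] is the largest value of $|u(y,r)-u(y',r)|$ over all $y$ within distance $t$ of $x$ and all neighbors $y'$ of $y$.

### 2.2 Composition

Mechanisms with budgets $\epsilon_1,\dots,\epsilon_k$, chosen adaptively, compose to a $\sum_i\epsilon_i$-DP mechanism. If they read disjoint parts of a public partition of the records, the cost is $\max_i\epsilon_i$ [5]. We write $H_k=1+1/2+\dots+1/k$ and $H_0=0$.

## 3 Shared Dampening Mechanism

### 3.1 Local Overlap

**Definition 2** (Scope and overlap). A set $N_j\subseteq x$ is a *scope* of query $j$ at $x$ if $u_j(y,r)=u_j(y\cap N_j,r)$ for all $y\subseteq x$ and all $r$. Given scopes $N_1,\dots,N_m$, let $J(z)=\{j:z\in N_j\}$. The *overlap* of record $z$ is $c(z)=|J(z)|$.

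Scopes of a function $f_j(x)$, or of the output law of a randomized algorithm, are defined in the same way. There is always a smallest scope: the records whose removal changes the query on some $y\subseteq x$. Our upper bounds hold for every choice of scopes, which appear only in the analysis.

**Definition 3** (Cost function). A *cost function with bound* $W>0$ assigns to every possible record $z$ a public, monotone, submodular function $g_z:2^{[m]}\to[0,W]$ with $g_z(\emptyset)=0$. The *harmonic cost* is $g_z(J)=H_{|J|}$, with $W=H_m$.

The value $g_z(J)$ is the price of hiding $z$ from the queries in $J$. Submodularity means that $g_z(J)-g_z(J\setminus\{j\})$, for $j\in J$, does not increase as $J$ grows.

**Definition 4** (Shared neighborhood). For $S\subseteq x$, let
$$\|S\|_j=\sum_{z\in S\cap N_j}\big[g_z(J(z))-g_z(J(z)\setminus\{j\})\big].$$
The *shared neighborhood* of radius $\tau$ is $\mathcal B_j(x,\tau)=\{x\setminus S:\|S\|_j\le\tau\}$. A function $f_j$ is *$\tau$-stable* at $x$ if it is constant on $\mathcal B_j(x,\tau)$.

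For the harmonic cost,
$$\|S\|_j=\sum_{z\in S\cap N_j}\frac1{c(z)}.$$
Thus records outside the scope of a query do not matter to it, however many other queries they affect.

### 3.2 Dampening Function

For a tuple $\mathbf S=(S_1,\dots,S_m)$ of subsets of $x$, let
$$\Phi(\mathbf S)=\sum_{z}g_z(\{j:z\in S_j\}).$$

**Definition 5** (Shared dampening function). For $a\in\mathcal R^m$,
$$D(x,a)=\max_{\mathbf S}\min_{\mathbf T}\Big[\sum_{j=1}^m u_j\big(x\setminus(S_j\cup T_j),a_j\big)-\Phi(\mathbf S)+\Phi(\mathbf T)\Big],$$
where $\mathbf S$ and $\mathbf T$ range over $m$-tuples of subsets of $x$.

This is the value of a game. The first player hides records to raise the total utility, the second hides records to lower it, and each pays for what it hides. Either player can hide a record from all queries at price at most $W$, which gives the first property.

**Lemma 1.** $|D(x,a)-D(y,a)|\le W$ for all neighbors $x,y$ and all $a$.

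The second property is that the contribution of query $j$ lies between two envelopes of its own utility:
$$u_j^-(x,r)=\min_{S\subseteq x}\big[u_j(x\setminus S,r)+\|S\|_j\big],\qquad u_j^+(x,r)=\max_{S\subseteq x}\big[u_j(x\setminus S,r)-\|S\|_j\big].$$

**Lemma 2.** Fix $x$, $j$ and the other answers $a_{-j}$. There is a number $D_{-j}$, independent of $a_j$, such that
$$u_j^-(x,a_j)\le D(x,a)-D_{-j}\le u_j^+(x,a_j).$$

### 3.3 The Mechanism

**Definition 6** (Shared dampening mechanism). Let $\eta=\epsilon/(2W)$. The mechanism $M_{SD}$ outputs $a\in\mathcal R^m$ with probability proportional to $\exp(\eta D(x,a))$.

### 3.4 Privacy Guarantee

**Theorem 1.** $M_{SD}$ is $\epsilon$-DP for all utility functions.

*Proof.* Let $x,y$ be neighbors and let $Z(x)=\sum_a e^{\eta D(x,a)}$. By Lemma 1, every term of $Z(y)$ is at most $e^{\eta W}$ times the corresponding term of $Z(x)$. Applying the lemma once more,
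$$\frac{\Pr[M_{SD}(x)=a]}{\Pr[M_{SD}(y)=a]}=e^{\eta(D(x,a)-D(y,a))}\,\frac{Z(y)}{Z(x)}\le e^{2\eta W}=e^{\epsilon}.\qquad\square$$

### 3.5 Related Work

**One query.** Besides [3,4], instance-dependent mechanisms include the generalized exponential mechanism [6], the inverse sensitivity mechanism [7] and recent selection mechanisms [8,9]. Guarantees that involve only deletions appear in [6,10,11,12]. In particular, Linder et al. [12] treat an arbitrary real-valued function given as a black box. Under pure differential privacy, sequential composition of these mechanisms multiplies the radius by $m$.

**Extension theorems.** The closest result to our Theorem 2 is due to Borgs et al. [13]. They extend an algorithm that is $\epsilon$-DP on a set of databases to a $2\epsilon$-DP algorithm on all databases. Ghazi et al. [14] privatize vector functions of small deletion sensitivity under approximate differential privacy. Both results need the whole output to be well behaved, so one badly behaved query voids the guarantee for all. Our condition is checked for each query separately.

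**Budgets per record.** Smith et al. [15] compose queries according to their maximum overlap, computed from the queries alone. Individual accounting [16] charges each record its own loss, maximized over the rest of the database. Private set union [17] lets a user with $c$ items give weight $1/c$ to each. In these works, a record's charge does not depend on the private data of others, so the problem in Example 1 does not arise. Per-instance privacy [18] measures the loss at the actual database, but does not by itself give differential privacy.

**Ingredients.** For the harmonic cost, $\Phi$ is Rosenthal's potential [19] for fair cost sharing [20]. Taking a supremum of infima is a classical regularization [21], and envelopes over sub-databases are standard in private Lipschitz extension [6]. The final sampling step is the exponential mechanism [2]. To our knowledge, using a cost-sharing potential to divide a privacy budget is new.

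## 4 Accuracy Analysis

### 4.1 Composition at the Actual Database

**Theorem 2.** Let $A_1,\dots,A_m$ be randomized algorithms that give positive probability to each element of $\mathcal R$ on every input. They need not be private. There is an $\epsilon$-DP mechanism $M$ with the following property for every $x$ and $j$. Suppose that for all $S\subseteq N_j$ and all $r$,
$$\left|\ln\frac{\Pr[A_j(x)=r]}{\Pr[A_j(x\setminus S)=r]}\right|\le\frac{\epsilon}{2H_m}\sum_{z\in S}\frac1{c(z)}.\tag{1}$$
Then $M(x)_j$ has exactly the law of $A_j(x)$, and it is independent of the other coordinates of $M(x)$.

Condition (1) says that $A_j$ spends no more than an equal share of each record's budget. It concerns only the database $x$ and only deletions.

**Example 2.** In Example 1, answer each town with an exponential mechanism of budget $\epsilon/(4H_m)$. Condition (1) holds with and without the trigger. Every town therefore receives its intended noise, whichever algorithm is used for the last query.

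### 4.2 Labels, Numbers and Selection

Theorem 2 asks the analyst to choose the noise levels. The next theorem needs no such choice.

**Theorem 3.** Fix a cost function with bound $W$, and let $0<\beta<1$. In each case below there is an $\epsilon$-DP mechanism whose output $a$, on every $x$, satisfies the stated guarantee for all $j$ simultaneously with probability at least $1-\beta$.

(a) *Labels.* Let $f_j$ take values in $\mathcal R$, and let $\tau=\frac{4W}{\epsilon}\ln\frac{mq}{\beta}$. Then $a_j$ is either a symbol $\bot$ or equals $f_j(y)$ for some $y\in\mathcal B_j(x,\tau)$. If $f_j$ is $\tau$-stable at $x$, then $a_j=f_j(x)$.

(b) *Numbers.* Let $f_j$ take values in $\{0,\dots,q-1\}$, and let $\tau=\frac{144W}{\epsilon}\lceil24\ln\frac{2mq}{\beta}\rceil$. Then
$$\min_{y\in\mathcal B_j(x,\tau)}f_j(y)\le a_j\le\max_{y\in\mathcal B_j(x,\tau)}f_j(y).$$

(c) *Selection.* Let the utilities take values in a public set of at most $2^\ell$ numbers, where $\ell\ge1$ is an integer. Let $\tau=\frac{4W\ell}{\epsilon}\ln\frac{mq\ell}{\beta}$. Then
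$$\max_{y\in\mathcal B_j(x,\tau)}u_j(y,a_j)\ \ge\ \max_{r}\min_{y\in\mathcal B_j(x,\tau)}u_j(y,r).$$

To compare with [4], use the harmonic cost, and let $c_j$ be the largest overlap in $N_j$. A set of weight $\tau$ contains at most $\tau c_j$ records of $N_j$. Hence (c) gives, for every $r$,
$$u_j(x,r)-u_j(x,a_j)\le\sum_{0\le t<\tau c_j}\big[LS^{u_j}(x,t,r)+LS^{u_j}(x,t,a_j)\big].$$
The factor $m$ of sequential composition has become $c_jH_m$.

### 4.3 The Price of Private Overlap

Suppose the set $J(z)$ of queries that can read each record is public. Then $g_z(J)=|J\cap J(z)|/|J(z)|$ gives the weights $1/c(z)$ with $W=1$. The factor $H_m$ is therefore the price of keeping the overlap private. We show that nearly all of it must be paid.

A *share function* is a non-increasing sequence $w$ with $w(1)=1$ and $w(c)\ge c^{-2}$. Write $W_k=\sum_{c\le k}w(c)$. The cost $g_z(J)=W_{|J|}$ gives a record of overlap $c$ the weight $w(c)$, and its bound is $W_m$.

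Say that a mechanism *attains radius* $\tau$ if, on every database, it answers all $\tau$-stable queries correctly with probability at least $2/3$. Stability here refers to the weights $w$ and the smallest scopes.

**Theorem 4.** Let $w$ be a share function, let $L\ge1$ and $q\ge16$ be integers, and let $\tau\ge0$ satisfy
$$\tau+1<\frac{W_{2^L}\ln q}{320\,\epsilon}.$$
Then there are $m\le32\,(8W_{2^L}\ln q)^L$ queries with $q$ answers each for which no $\epsilon$-DP mechanism attains radius $\tau$.

**Corollary 1.**

(a) Let $w(c)=1/c$, $q=m$ and $\epsilon\le1$. As $m\to\infty$, the smallest radius attainable for all query families is $O(\log^2m/\epsilon)$ and $\Omega(\log^2m/(\epsilon\log\log m))$.

(b) Let $w$ be any share function. Radius $C\ln(mq)/\epsilon$ is attainable for all $\epsilon$ and all families with $q\ge2$, with one constant $C$, if and only if $\sum_cw(c)<\infty$.

By (b), the weights $1/c$, which cost nothing extra when overlap is public, fall just outside what is possible when it is private.

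## 5 Application 1: Influential Node Analysis

### 5.1 Problem Statement

Let $G$ be a graph on a public set of $n\ge2$ nodes. The records are its edges. The *ego network* of $v$ is the subgraph induced by $v$ and its neighborhood $\Gamma(v)$. An *egocentric statistic* $f_v$ is any function of this subgraph.

One example is the number of triangles at $v$. Another is the egocentric betweenness centrality used in [4],
$$EBC(v)=\sum_{\{a,b\}}\frac1{1+|\Gamma(a)\cap\Gamma(b)\cap\Gamma(v)|},$$
where the sum is over non-adjacent pairs in $\Gamma(v)$. The task is to release $f_v$ for every $v$.

### 5.2 Private Mechanism and Sensitivity Analysis

The edges of the ego network form a scope of $f_v$. Let $\kappa(e)$ be the number of triangles of $G$ containing the edge $e$. Then $e$ lies in the scopes of its two endpoints and of $\kappa(e)$ other nodes. We favor the endpoints by choosing
$$g_e(J)=|J\cap e|+H_{|J\setminus e|},\qquad W=2+H_n.$$
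For node $v$, an incident edge has weight $1$, and any other edge $e$ of its ego network has weight $1/\kappa(e)$. Theorem 3 applies with these weights to every finite-valued egocentric statistic.

Let $d_v$ be the degree of $v$. Let $\kappa_v$ be the largest $\kappa(e)$ in its ego network, or zero if $v$ is isolated.

**Theorem 5.** There are $\epsilon$-DP mechanisms and $\tau=O(\log n\cdot\log(n/\beta)/\epsilon)$ such that, on every graph, with probability at least $1-\beta$:

(a) the triangle count of every node $v$ is released with error at most $\tau\kappa_v$;

(b) $EBC(v)$ is released for every $v$ with error at most $1+\tau\max(d_v,\kappa_v^2)$.

### 5.3 Related Work

Farias et al. [4] use the sensitivity bound $\max(d_v(d_v-1)/4,d_v)$ at distance zero. They assume a public maximum degree and split the budget among the $k$ reported nodes. Theorem 5 needs no degree bound, and sorting its output gives a top-$k$ list for every $k$ at no further cost. Their algorithm is efficient, whereas this one is not.

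## 6 Application 2: GROUP BY over Joins

### 6.1 Problem Statement

The records are now users. Each join result $e$ involves a non-empty set of users and is present exactly when all of them are. It has a positive integer value $v_e$ and belongs to one of $m$ public groups. This model allows self-joins and cyclic joins, and it includes subgraph counting under node privacy.

Let $f_j(x)$ be the total value in group $j$. Let $s_j(z)$ be the part of that total which involves user $z$. Let $c(z)$ be the number of groups with $s_j(z)>0$. Both $s_j(z)$ and $c(z)$ depend on the other users.

### 6.2 Private Mechanism

For sums, the game in Definition 5 can be replaced by one linear program with fractional deletions. Its value is convex in a relaxed answer vector, so the resulting density is log-concave and can be sampled efficiently. Appendix A.8 gives the construction.

**Theorem 6.** Let $\epsilon\le1$ and $\tau=\frac{304H_m}{\epsilon}\lceil24\ln\frac{2mq}{\beta}\rceil$. There is an $\epsilon$-DP mechanism with the following guarantee. If all totals are below the public bound $q$, then with probability at least $1-\beta$, every group $j$ satisfies
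$$f_j(x)-\tau\max_z c(z)s_j(z)\ \le\ a_j\ \le\ f_j(x).$$
In expectation, the mechanism uses a number of arithmetic operations and linear programs that is polynomial in $|x|$, the number of join results, $m$, $\log(q/\beta)$ and $1/\epsilon$. Each program has polynomial size.

### 6.3 Related Work

For one sum, R2T [22] and the shifted inverse mechanism [11] have error $\tilde O(\max_zs_j(z)/\epsilon)$. Sequential composition over the groups multiplies this by $m$. Dong et al. [23] obtain Euclidean error $\tilde O(\sqrt m\max_z\|s(z)\|_2/\epsilon)$ under approximate differential privacy. Their noise on every group is set by the heaviest users of the whole database. In Theorem 6, a user appears only in the error bounds of the groups to which that user contributes.

## 7 Conclusion

The budget of a batch of queries can be divided according to their overlap on the private input itself. The division costs a logarithmic factor, and nearly all of that factor is necessary. Each query then has an error governed by its own sensitivity to deletions.

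Three questions remain open. The first is to close the $\log\log m$ gap. The second is whether approximate differential privacy allows the weights $c^{-1/2}$ at a polylogarithmic price. The third is whether the queries can be chosen adaptively.

## A Proofs

Write $F_x(\mathbf S,\mathbf T)$ for the bracket in Definition 5. Write $\mathbf S+z$ and $\mathbf S-z$ for the tuples obtained by adding $z$ to, or removing it from, every component.

### A.1 Proof of Lemma 1

Let $y=x\cup\{z\}$ with $z\notin x$.

Let $\mathbf S$ be optimal at $x$. For every tuple $\mathbf T$ on $y$, the utilities in $F_y(\mathbf S+z,\mathbf T)$ and $F_x(\mathbf S,\mathbf T-z)$ are evaluated on the same sets. Moreover, $\Phi(\mathbf S+z)\le\Phi(\mathbf S)+W$ and $\Phi(\mathbf T)\ge\Phi(\mathbf T-z)$. Hence
$$F_y(\mathbf S+z,\mathbf T)\ge F_x(\mathbf S,\mathbf T-z)-W\ge D(x,a)-W,$$
so $D(y,a)\ge D(x,a)-W$.

Conversely, let $\mathbf S$ be optimal at $y$, and let $\mathbf T$ minimize $F_x(\mathbf S-z,\cdot)$. The same comparison gives
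$$D(y,a)\le F_y(\mathbf S,\mathbf T+z)\le F_x(\mathbf S-z,\mathbf T)+W\le D(x,a)+W.\qquad\square$$

### A.2 Proof of Lemma 2

Intersecting each $S_i$ or $T_i$ with $N_i$ changes no utility and does not increase $\Phi$. We may therefore restrict both players to tuples with $S_i,T_i\subseteq N_i$.

For such a tuple, $\{i:z\in S_i\}\subseteq J(z)$. Let $\mathbf S_{-j}$ be $\mathbf S$ with $S_j$ emptied. Submodularity gives
$$\Phi(\mathbf S)\ge\Phi(\mathbf S_{-j})+\|S_j\|_j.\tag{2}$$
Let $F'$ be $F_x$ without the term $u_j$. Let $D_{-j}$ be its max-min value over tuples whose $j$th component is empty. This does not depend on $a_j$.

*Lower bound.* Let $\mathbf S$ be optimal for $D_{-j}$. By (2), every $\mathbf T$ satisfies
$$F_x(\mathbf S,\mathbf T)\ge F'(\mathbf S,\mathbf T_{-j})+u_j(x\setminus T_j,a_j)+\|T_j\|_j\ge D_{-j}+u_j^-(x,a_j).$$

*Upper bound.* Given any $\mathbf S$, let $\mathbf T$ minimize $F'(\mathbf S_{-j},\cdot)$ subject to $T_j=\emptyset$. By (2),
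$$F_x(\mathbf S,\mathbf T)\le F'(\mathbf S_{-j},\mathbf T)+u_j(x\setminus S_j,a_j)-\|S_j\|_j\le D_{-j}+u_j^+(x,a_j).\qquad\square$$

### A.3 Proof of Theorem 2

Run $M_{SD}$ with the harmonic cost and $u_j(y,r)=\eta^{-1}\ln\Pr[A_j(y)=r]$. Condition (1) says that $|u_j(x\setminus S,r)-u_j(x,r)|\le\|S\|_j$. Hence $u_j^-=u_j^+=u_j$ at $x$.

By Lemma 2, the conditional law of $a_j$, given any value of $a_{-j}$, is proportional to $e^{\eta u_j(x,r)}=\Pr[A_j(x)=r]$. This gives both the law and the independence. $\square$

### A.4 Two Auxiliary Lemmas

Suppose query $j$ has predicates $\pi_j(y,r)\in\{0,1\}$ for $r\in\mathcal R$. Call $r$ *certain* if its predicate holds throughout $\mathcal B_j(x,\tau)$, and *impossible* if it fails throughout. Run $M_{SD}$ on the range $\mathcal R\cup\{\bot\}$ with
$$u_j(y,r)=\tau\pi_j(y,r),\qquad u_j(y,\bot)=\tau/2.$$
Call $a_j$ *bad* if it is impossible, or if it is $\bot$ while some $r$ is certain.

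**Lemma 3.** For each $j$, $\Pr[a_j\text{ is bad}]\le|\mathcal R|\,e^{-\epsilon\tau/(4W)}$.

*Proof.* Let $r$ be certain. Every $S$ has either $u_j(x\setminus S,r)=\tau$ or $\|S\|_j>\tau$, so $u_j^-(x,r)\ge\tau$. Similarly, an impossible $r$ has $u_j^+(x,r)\le0$. Both envelopes equal $\tau/2$ at $\bot$.

Condition on $a_{-j}$ and apply Lemma 2. An impossible answer has at most $e^{-\eta\tau/2}$ times the probability of $\bot$. In turn, $\bot$ has at most $e^{-\eta\tau/2}$ times the probability of any certain answer. There are at most $|\mathcal R|$ bad answers. $\square$

The second lemma adapts weighted-median search [24] to comparisons that are arbitrary inside an interval. Let $lo\le hi$ be unknown integers in $\{0,\dots,q-1\}$. A *comparator* receives an integer $\theta$. It *errs* if it says no when $\theta<lo$, or yes when $\theta\ge hi$.

**Lemma 4.** Suppose each call errs with probability at most $e^{-18}$, conditionally on the past. For every integer $K\ge24\ln(2q)$, an algorithm making $2K$ calls returns a value in $[lo,hi]$ with probability at least $1-e^{-K}$.

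*Proof.* Give each value weight $1$. In each of $K$ rounds, take a weighted median $\mu$ and call the comparator at $\mu-1$ and at $\mu$.

- If both calls say yes, halve the weights of all values $\le\mu$.
- If both say no, halve the weights of all values $\ge\mu$.
- Otherwise change nothing.

Return a median of the $K$ values of $\mu$.

Let $E$ be the number of rounds containing an error. A union bound over sets of rounds gives
$$\Pr[E>K/10]\le2^K(2e^{-18})^{K/10}\le e^{-K}.$$
Assume $E\le K/10$.

Let $\rho$ be the total weight below $lo$ divided by the weight of $lo$. Initially $\rho\le q$, and any round at most doubles $\rho$. Now consider a round without errors.

- If $\mu>lo$, all values $\le lo$ are treated alike, so $\rho$ is unchanged.
- If $\mu=lo$, the first call says yes, so again $\rho$ is unchanged.
- If $\mu<lo$, both calls say yes. At least half of the numerator is halved, so $\rho$ is multiplied by at most $3/4$.

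Suppose $k\ge1$ rounds have $\mu<lo$. At the start of the last one, at least half the weight lies below $lo$, so $\rho\ge1$. Hence $1\le q\,(3/4)^{k-1-E}2^E$, which gives
$$k\le1+3.5(\ln q+E)<K/2.$$
By symmetry, fewer than $K/2$ rounds have $\mu>hi$. The returned median therefore lies in $[lo,hi]$. $\square$

### A.5 Proof of Theorem 3

A scope of $f_j$ or $u_j$ is also a scope of every predicate computed from it. So the same neighborhoods can be used in all calls below. Privacy follows from Theorem 1 and sequential composition.

(a) Apply Lemma 3 to the predicates $f_j(y)=r$, and take a union bound over $j$. If $f_j$ is stable, then $f_j(x)$ is certain and every other label is impossible.

(b) Let $K=\lceil24\ln(2mq/\beta)\rceil$. Let $lo$ and $hi$ be the minimum and maximum of $f_j$ on $\mathcal B_j(x,\tau)$. Run the $m$ searches of Lemma 4 in lockstep.

Each of the $2K$ steps is one call to the mechanism of Lemma 3, with budget $\epsilon/(2K)$. Query $j$ has the single predicate $f_j(y)>\theta_j$, and $\bot$ means no. Given the past, each comparator errs with probability at most $e^{-\epsilon\tau/(8KW)}=e^{-18}$. Some search fails with probability at most $me^{-K}\le\beta$.

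(c) Let the possible utility values be $\theta_1<\dots<\theta_{2^\ell}$, padding the list if needed. For each query, keep indices $i<i'$ and a witness in $\mathcal R$. Initially $i=1$, $i'=2^\ell+1$, and the witness is arbitrary.

In each of $\ell$ steps, let $h=(i+i')/2$. Apply Lemma 3 jointly to all queries, with budget $\epsilon/\ell$ and predicates $u_j(y,r)\ge\theta_h$. If the answer is $\bot$, set $i'=h$. Otherwise set $i=h$ and make the answer the new witness.

With probability at least $1-\beta$, no answer is bad. In that case the witness always has utility at least $\theta_i$ somewhere in the neighborhood. Also, when $i'\le2^\ell$, no element has utility at least $\theta_{i'}$ throughout it. At the end $i'=i+1$, so the right side of (c) is at most $\theta_i$. Output the witness. $\square$

### A.6 Proofs of Theorem 4 and Corollary 1

The queries form levels. Each level secretly chooses which lower queries to overlap with. A private mechanism cannot tell which queries were chosen, so it must answer most of them correctly, although they need not be stable. It then reveals too much about the records that all levels share, and a packing argument in the style of [25] applies.

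**Parameters.** Write $W^*=W_{2^L}$ and $s=\lfloor\tau\rfloor+1$. Then $\tau<s<W^*\ln q/(320\epsilon)$. Let
$$B=\max(2,\lceil100\epsilon s\rceil)\le W^*\ln q.$$
For $i=0,\dots,L$, level $i$ consists of $P_i=8^{L+1}B^{L-i}$ pairs of queries. Thus $m\le4P_0\le32(8W^*\ln q)^L$.

**Blocks and slots.** Let $n_i=\lceil s/w(2^{i+1})\rceil$. These numbers are non-decreasing, and $s\le n_i\le2s/w(2^{i+1})$.

Consider $n_L$ positions. For each level $i$, fix $\lfloor n_L/n_i\rfloor$ disjoint *blocks* of $n_i$ positions, and attach $2^i$ *slots* of level $i$ to each block. Since $n_L\le2s\cdot4^{L+1}$, level $i$ has at most $8^{L+1}\le P_i$ slots. The total number $U$ of slots is at least $3$, and
$$U\ge\frac{n_L}{4s}\sum_{i=0}^L2^iw(2^{i+1})\ge\frac{n_L}{8s}(W^*-1)\ge\frac{n_LW^*}{40s}.\tag{3}$$
The second inequality uses that $w$ is non-increasing, and the third uses $W^*\ge5/4$.

A *core* assigns distinct queries to the slots, with a level-$i$ query in each level-$i$ slot.

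**The random database.** In every pair, *mark* one query by an independent fair coin. The database $x$ has two kinds of records.

- Every query owns $s$ numbered *pointer* records. Each lists the marks of all levels strictly below that query's level.
- Every core $\gamma$ owns one *data* record per position. Each slot of $\gamma$ receives an independent uniform value in $\mathbb Z_q$, and each data record of $\gamma$ lists all these values.

**The queries.** Fix an order on all possible records. On any database, a query $j$ of level $i$ reads its first pointer, and returns $0$ if it has none.

It then considers every core in which it holds a slot and in which, according to the pointer, all slots of lower levels hold marked queries. For each such core, it reads the value of its slot from the first record present in that slot's block. If no such record is present, it uses $0$. It returns the sum of these values modulo $q$.

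**Unmarked queries are stable.** At $x$, a query's pointers and the blocks it reads form a scope. Pointers have overlap $1$, so the pointers of a query have total weight $s>\tau$.

Let $j$ be an unmarked query of level $i$. No query of a higher level reads a core containing $j$. Each record in a block read by $j$ therefore has overlap at most $\sum_{h\le i}2^h<2^{i+1}$. So each such block has weight at least $s>\tau$. Passing to the smallest scopes can only raise the weights of records that remain in the scope of $j$.

Changing the answer requires deleting all the pointers or a whole block. Hence $j$ is $\tau$-stable.

Now suppose that an $\epsilon$-DP mechanism $M$ attains radius $\tau$. With probability at least $2/3$, it answers all unmarked queries correctly. Below, "correct" always refers to the answers on $x$. We apply group privacy for each fixed value of the marks, slot values and chosen core, and then average.

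**Most marked queries are also correct.** Let $E_i$ be the event that at least $P_i/8$ answers of level $i$ are wrong and that all the wrong answers of that level belong to marked queries.

Obtain $x'$ from $x$ by deleting the pointers of all levels above $i$. This deletes at most $2s\sum_{h>i}P_h\le4sP_i/B$ records. The database $x'$ and the correct answers of level $i$ are jointly independent of the marks of level $i$. So $M(x')$ satisfies $E_i$ with probability at most $2^{-P_i/8}$. By group privacy, on input $x$,
$$\Pr[E_i]\le e^{4\epsilon sP_i/B}\,2^{-P_i/8}\le e^{-P_i/25}.$$
Since $P_i\ge64\cdot2^{L-i}$, these probabilities sum to less than $1/6$. Thus, with probability at least $1/2$, every level $i$ has fewer than $P_i/8$ wrong answers.

**Packing.** Given the marks, choose uniformly a core $\gamma$ all of whose queries are marked. Make this choice independently of the slot values and of the coins of $M$.

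Each slot of $\gamma$ holds a uniform marked query of its level. On the event just described, the expected number of wrong answers in $\gamma$ is at most $U/8$. By Markov's inequality, at least $U/2$ of its queries are correct with overall probability at least $\frac12\cdot\frac34=\frac38$.

Obtain $x''$ from $x$ by deleting the $n_L$ records of $\gamma$. Condition on the marks, on $\gamma$ and on the values of the other cores. This fixes $x''$. The correct answer of each query in $\gamma$ is a fixed number plus the value of its own slot. These $U$ answers are therefore independent and uniform.

So $M(x'')$ gets at least half of them right with probability at most $2^Uq^{-U/2}\le q^{-U/4}$. Group privacy gives
$$\tfrac38\le e^{\epsilon n_L}q^{-U/4}.$$
Since $\frac U4\ln q\ge2$ and $\ln\frac83<1$, it follows that $\epsilon n_L\ge\frac U8\ln q$. With (3), this gives $s\ge W^*\ln q/(320\epsilon)$, a contradiction. $\square$

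**Proof of Corollary 1.** Both upper bounds follow from Theorem 3(a) with $\beta=1/3$.

For the lower bound in (a), take $L=\lfloor\ln m/(4\ln\ln m)\rfloor$. For large $m$, we have $L\ln2\le W_{2^L}\le\ln m$ and $32(8\ln^2m)^L\le m$. Apply Theorem 4 and pad the family with constant queries.

For (b), suppose the series diverges and some $C\ge1$ works. Choose $L$ with $W_{2^L}>1000C$. Choose $q\ge16$ so large that $32(8W_{2^L}\ln q)^L\le q$. With $\epsilon=1$, Theorem 4 gives a family with $m\le q$ that rules out the radius $2C\ln q$. This also rules out every smaller radius, including $C\ln(mq)$. $\square$

### A.7 Proof of Theorem 5

Apply Theorem 3(b), with $q=n^2$, to the triangle counts or to $\lfloor EBC(v)\rfloor$. We bound the change caused by one deletion in any subgraph of $G$, relative to its weight. In every such subgraph, $v$ has at most $d_v$ neighbors, and each of them has at most $\kappa_v$ neighbors in $\Gamma(v)$.

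(a) Deleting an incident edge, of weight $1$, removes at most $\kappa_v$ triangles at $v$. Deleting another edge of the ego network, of weight at least $1/\kappa_v$, removes at most one. The change is at most $\kappa_v$ per unit of weight.

(b) Deleting $\{v,a\}$ removes at most $d_v$ terms, each at most $1$. It raises at most $\binom{\kappa_v}2$ other terms, each by at most $1/2$. The change is therefore at most $\max(d_v,\kappa_v^2/4)$.

Deleting an edge $\{a,b\}$ inside $\Gamma(v)$ creates one term, which is at most $1$. It raises at most $2(\kappa_v-1)$ other terms, each by at most $1/2$. The change is at most $\kappa_v$, and the weight is at least $1/\kappa_v$.

In both cases the change is at most $\max(d_v,\kappa_v^2)$ per unit of weight. Rounding adds at most $1$. $\square$

### A.8 Proof of Theorem 6

We use the following special case of the sampler of Mangoubi and Vishnoi [26]. Let $h$ be a convex $\Lambda$-Lipschitz function on $[0,1]^m$, given by an evaluation oracle, and let $\xi>0$. One can sample from a density that is pointwise within a factor $e^{\pm\xi}$ of the density proportional to $e^{-h}$. The expected number of evaluations and arithmetic operations is polynomial in $m$, $\Lambda$ and $1/\xi$.

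Let $\Delta_j=\max_zc(z)s_j(z)$ and $K=\lceil24\ln(2mq/\beta)\rceil$. We build an $\epsilon'$-DP joint comparator, with $\epsilon'=\epsilon/(2K)$, for the intervals
$$lo=\max(0,\lceil f_j(x)-\tau\Delta_j\rceil),\qquad hi=f_j(x).$$
Lemma 4 then completes the proof as in Theorem 3(b). A negative threshold is answered yes without reading the data, so assume that all $\theta_j\ge0$.

**The linear program.** For a non-negative vector $t\in\mathbb R^m$, let $\|t\|_H=\sum_kt_{(k)}/k$, where $t_{(k)}$ is its $k$th largest entry. This is the maximum of $\sum_jt_j/\pi(j)$ over permutations $\pi$. It is also a non-negative combination of top-$k$ sums, so it has a linear programming description of polynomial size.

For $b\in[0,1]^m$, let $\Psi(x,b)$ be the minimum of $\sum_{z\in x}\|(t_{zj})_j\|_H$ over $t\ge0$, subject to
$$\sum_{e\text{ in group }j}v_e\Big(b_j-\sum_{z\in e}t_{zj}\Big)_+\le b_j\theta_j\qquad\text{for all }j.$$
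The objective and constraints are jointly convex in $(b,t)$, so $\Psi$ is convex in $b$.

Scaling $b_j$ and column $j$ of $t$ by the same factor preserves feasibility. So does raising $b_j$ and every entry of column $j$ by the same amount. Hence $\Psi$ is non-decreasing and $|x|$-Lipschitz in each coordinate.

**The comparator.** Let $\eta=\epsilon'/(2H_m)$, so that $\eta\tau=76$. With $\xi=\epsilon'/4$, sample $b$ from the density proportional to
$$\exp\Big(-\eta\Psi(x,b)+\frac{\eta\tau}2\sum_jb_j\Big).$$
Answer yes for group $j$ if $b_j<1/2$, and no otherwise.

**Privacy.** Adding a user $z$ adds only join results that involve $z$. Dropping row $z$ from a feasible solution at $x\cup\{z\}$ leaves a feasible solution at $x$. Conversely, a feasible solution at $x$ extends by setting that row to all ones. Thus
$$\Psi(x,b)\le\Psi(x\cup\{z\},b)\le\Psi(x,b)+H_m.$$
The unnormalized density and its integral both change by factors in $[e^{-\eta H_m},1]$. Including the sampler, the privacy loss is at most $\eta H_m+2\xi=\epsilon'$.

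**Accuracy.** Consider the exact density, and condition on $b_{-j}$.

If $\theta_j\ge hi$, a zero column $j$ is always feasible, so $\Psi$ does not depend on $b_j$. The log-density then increases at rate $\eta\tau/2$.

If $\theta_j<lo$, then $f_j(x)-\theta_j>\tau\Delta_j>0$. Take an optimal $t$ at a point with $b_j>0$. We may assume that $t_{zi}=0$ whenever $s_i(z)=0$. Feasibility gives
$$\sum_zs_j(z)t_{zj}\ge b_j\big(f_j(x)-\theta_j\big).$$
Since $s_j(z)\le\Delta_j/c(z)$ for each user of group $j$, summing over these users gives $\sum_zt_{zj}/c(z)\ge\tau b_j$.

Now scale $b_j$ and column $j$ by $\lambda\in[0,1]$. Row $z$ is supported on $c(z)$ groups. For the scaled row, choose a maximizing permutation that ranks these groups first, and apply it to the original row. This shows that scaling lowers the norm of the row by at least $(1-\lambda)t_{zj}/c(z)$.

Therefore $\Psi$ drops by at least $\tau(1-\lambda)b_j$. The log-density thus decreases in $b_j$ at rate at least $\eta\tau/2$.

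In either case, compare the density at points $1/2$ apart. The wrong half of $[0,1]$ has probability at most $e^{-\eta\tau/4}=e^{-19}$. The sampler multiplies this by at most $e^{\xi}\le e$. The comparator therefore errs with probability at most $e^{-18}$, as Lemma 4 requires. $\square$
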